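# Anchored Adaptive Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A combination of $K$ language models gives a sequence $w$ the weight $f(P_1(w),\dots,P_K(w))$ for some rule $f$. Modular Adaptive Rejection Sampling (MARS) samples such a combination exactly using an *envelope*, a family of prefix bounds that it assembles one operation at a time. We ask what this modularity costs. It can cost an exponential factor, which disappears if each prefix inherits $K$ numbers from its parent. Our *anchored envelope* treats $f$ as a black box. It applies to every monotone rule with $f(tx)\le tf(x)$ for $t\le1$, including all expressions of the MARS algebra, medians, and trimmed means. On every instance with at least two possible outputs, MARS with this envelope visits in expectation at most $K+1$ times as many prefixes as any exact sampler. This factor is optimal up to a logarithm among samplers that evaluate $f$ polynomially often. In contrast, an envelope computed from the current prefix probabilities and $q$ evaluations of $f$ loses a factor $\exp(\Omega(\sqrt{K/\log(qK)}))$. We also prove exponential lower bounds for envelopes built inside the algebra.

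## 1 Introduction

Language models can be combined in many ways. One may require that all of them find a sequence likely, that one of them does, or that a majority does, and one may sharpen or nest these requirements (Kittler et al., 1998; Chan et al., 2026). MARS (Anonymous, 2026) reduces exact sampling from a combination to finding an envelope for it. The envelope then determines how many forward passes a sample takes.

A construction of envelopes should be **general** (apply to any reasonable rule) and **tight** (waste few forward passes). Existing constructions do not guarantee both.

**Modular envelopes.** The MARS algebra has one construction for each operation. Minima, products and mixtures lose nothing. A maximum is replaced by a sum, and later operations compound the resulting slack.

**Black-box methods.** Rejection sampling from a mixture of the models needs almost no knowledge of the rule, but its bound ignores how much the models disagree on a prefix. Sequential Monte Carlo accepts general rules (Chan et al., 2026), but is biased at a finite number of particles.

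**Our approach.** The algebra computes its bound for a prefix from the $K$ probabilities of that prefix, and forgets how they were reached. The definition of an envelope does not require this. We let each prefix carry a linear upper bound on $f$, computed at an ancestor that we call its *anchor*. A child either keeps its parent's bound or becomes its own anchor, whichever gives the smaller value. Keeping the bound makes the construction sound, and re-anchoring makes it tight.

We make three contributions. (1) The **anchored envelope**, a single construction that is within a factor $K$ of the rule at every prefix (Section 3). (2) A **guarantee on each instance** against all exact samplers, with a nearly matching lower bound (Sections 3 and 4). (3) **Exponential separations** from envelopes that forget their history, both for black-box constructions and for circuits in the algebra (Section 4).

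## 2 Envelopes for Combinations of Language Models

We use the setting of Anonymous (2026). A complete sequence consists of at most $L$ tokens from $\Sigma$ followed by $\mathsf{eos}$. For a prefix $u$, let
$$x(u)=(P_1(u),\dots,P_K(u)).$$
The empty prefix has $x(\varepsilon)=\mathbf 1$. Inequalities between vectors are coordinatewise.

**Rules.** A *rule* is a function $f:[0,1]^K\to\mathbb R_{\ge0}$ with $f(0)=0$. It defines the weight $\varphi(w)=f(x(w))$ of a complete sequence and the target $\varphi/Z$, where $Z=\sum_w\varphi(w)>0$.

**Definition 2.1 (Admissible rule).** A rule is *admissible* if it is nondecreasing in each coordinate and $f(tx)\le tf(x)$ for all $t\in[0,1]$.

Each coordinate is admissible. Generalized means of any order, nonnegative combinations, and products whose exponents sum to at least one all preserve admissibility. Hence every combination of models in the MARS algebra is admissible. So are order statistics and trimmed means.

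**Envelopes.** A nonnegative function $E$ on prefixes is an *envelope* if **(i)** $E(w)\ge\varphi(w)$ for complete $w$, and **(ii)** $E(u)\ge\sum_aE(ua)$ for incomplete $u$, where $a$ ranges over $\Sigma\cup\{\mathsf{eos}\}$.

A bound chosen before the models are queried at $u$ must be at least $f(x(u))$, because all the models might stop there. We call a construction *$C$-tight* if it always satisfies $E(u)\le Cf(x(u))$.

**Exact sampling.** MARS repeatedly descends a trie whose boundary carries the bounds $E$. It *expands* a prefix, at a cost of $K$ forward passes, the first time it reaches it. We use two results of Anonymous (2026, Lemma A.2, Theorem A.3 and Equation (6)), both valid for any envelope:

- MARS almost surely produces a stream of independent samples from $\varphi/Z$.
- A descent that starts with root mass $Q$ yields a sample with probability $Z/Q$. It expands a given unexpanded prefix $v$ with probability $E(v)/Q$.

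We compare MARS with samplers that may request next-token distributions at arbitrary prefixes. Such a sampler *visits* $v$ if it queries some model at $v$.

**Existing envelopes.** The *modular envelope* of an expression evaluates that expression at $x(u)$, with one change. Each *cover* operation (a mean of order above one, such as the maximum) with weights $\omega_k$ is replaced by $\sum_k\omega_kE_k/\min_l\omega_l$. Table 1 compares it with our construction.

**Table 1:** Worst-case tightness of envelope constructions.

| Envelope | Rules | Access to $f$ | Tightness |
|---|---|---|---|
| Mixture $f(\mathbf 1)\sum_kx_k$ | admissible | one evaluation | unbounded |
| Modular | expressions of the algebra | the expression | $1$ without cover, exponential with it |
| Any function of $x(u)$ alone | admissible | $q$ evaluations per prefix | at least $\exp(\Omega(\sqrt{K/\log(qK)}))$ |
| **Anchored** | admissible | one evaluation per prefix | $K$ |

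## 3 Anchored Adaptive Rejection Sampling

**Prices.** For $y\in[0,1]^K$, define the *price vector*
$$\mu_k(y)=\begin{cases}f(y)/y_k&\text{if }y_k>0,\\0&\text{otherwise.}\end{cases}$$
For an admissible rule, the linear function $z\mapsto\langle\mu(y),z\rangle$ dominates $f$ on the box $0\le z\le y$, and its value at $y$ is at most $Kf(y)$ (Lemma A.1). Probabilities decrease along a path, so prices computed at a prefix remain valid for all its descendants.

**Algorithm 1** The anchored envelope $A$.

1. At the root, set $\lambda^\varepsilon=\mu(x(\varepsilon))$ and $A(\varepsilon)=\langle\lambda^\varepsilon,x(\varepsilon)\rangle$.
2. When MARS expands $u$, compute $y=x(ua)$ for each child $ua$.
3. If $\langle\mu(y),y\rangle<\langle\lambda^u,y\rangle$, set $\lambda^{ua}=\mu(y)$. Otherwise set $\lambda^{ua}=\lambda^u$.
4. Set $A(ua)=\langle\lambda^{ua},y\rangle$.

Each child costs one evaluation of $f$ and $O(K)$ arithmetic operations. No additional forward pass is needed.

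**Example 3.1 (Median of three).** Suppose the root has children with vectors $(\frac12,\frac12,0)$, $(\frac12,0,\frac12)$ and $(0,\frac12,\frac12)$. Their medians sum to $3/2$ while the root's median is $1$, so no constant multiple of the median is an envelope. The root's prices are $(1,1,1)$. They give the root the bound $3$ and each child the bound $1$. Now suppose that the first child has a child with vector $(0.4,0.01,0)$. The inherited prices would give it $0.41$. Re-anchoring gives it $0.02$.

**Guarantees.** Theorem A.2 shows that $A$ is an envelope and that, at every prefix,
$$f(x(u))\le A(u)\le Kf(x(u)).$$
The factor $K$ is exact for the maximum, since models with disjoint supports have $Z=K$.

Tightness at every prefix controls the cost on each instance. Fix any exact sampler, even one designed for this rule, and any number of samples. Unless the target is a point mass, MARS with $A$ expands each prefix with at most $K+1$ times the probability that this sampler visits it (Theorem A.4). This comparison counts prefixes. In forward passes the factor is at most $K(K+1)$, because the other sampler may query a single model at each prefix.

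**Composing operations.** Algorithm 1 accepts arbitrary input envelopes in place of the models, and rules that contain constraints or prefix rewards (Theorem A.2). When a modular envelope $E$ is available, $\min(A,E)$ is an envelope with all the guarantees above, and it is nowhere larger than $E$.

**Other rules.** An arbitrary rule has an envelope construction independent of $L$ exactly when $f(x)/\max_kx_k$ is bounded. In that case $f$ has an admissible majorant whose anchored envelope is within a factor $2K$ of every such construction (Proposition A.5). Tempering and contrasting, the two operations that MARS excludes, both fail this condition.

## 4 The Price of Modularity

This section shows that simpler envelopes cannot give the same guarantee.

**Envelopes without memory.** Call an envelope *memoryless* if it has the form $g(x(u))$, as all modular envelopes do. It is valid for all models exactly when
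$$g\ge f\qquad\text{and}\qquad g(x+x')\ge g(x)+g(x')\quad\text{whenever }x+x'\le\mathbf 1.\tag{1}$$
A $K$-tight choice always exists. Take the supremum of $\sum_if(x^i)$ over all finite decompositions $x=\sum_ix^i$, and bound it by Lemma A.1.

The difficulty is computing such a function. Any scheme that computes $g(x)$ from $q$ evaluations of $f$ makes MARS expand $\exp(\Omega(\sqrt{K/\log(qK)}))$ prefixes on an instance where the anchored envelope needs at most $K+1$ (Theorem A.6). The proof builds rules that look like a bump centered at whichever point the scheme is asked about. A parent and its child can see bumps of different heights without detecting each other. Condition (1) then forces additional slack at the lower bump, and this slack accumulates over the heights.

**Rewriting the expression.** A modular envelope can sometimes be improved by expressing the rule differently. Theorem A.7 gives two limits on this:

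- Some rule has a polynomial-size circuit of minima and maxima, yet every polynomial-size circuit of these gates that computes it has a modular envelope loose by $2^{K^{\Omega(1)}}$.
- Some polynomial-time admissible rule needs size $2^{K^{\Omega(1)}}$ to reach any finite tightness, even with all the means, products and mixtures of the algebra.

**The remaining factor.** A sampler designed for a particular rule can avoid the factor $K$. No sampler that evaluates a black-box rule $q$ times can reduce it below $\Omega(K/\log(qK))$, whether or not it uses envelopes (Theorem A.8).

## 5 Evaluation

Our evaluation is analytical, and we report no experiments. The following small instance already separates the two envelopes.

Take $f(x)=\max(x_1,x_2)^\gamma$ for an integer $\gamma\ge1$, and let $N=2^\gamma$ and $L=2$. Both models stop immediately with probability $2/(N+2)$. Otherwise they emit one of $N$ equally likely tokens and then stop.

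Measure weights in units of $(N+2)^{-\gamma}$, so that $Z=2N$. At each one-token prefix, the modular envelope $(x_1+x_2)^\gamma$ equals $N$ and the anchored envelope is at most $2$. By Lemma A.3, the first sample takes at least $N/3$ expected expansions with the former and at most $2$ with the latter. For $\gamma=12$, this is more than $1365$ against at most $2$.

This example can also be repaired by hand, by rewriting the rule as $\max(x_1^\gamma,x_2^\gamma)$. The anchored envelope needs no such intervention.

## 6 Additional Related Work

MARS, which extends CARS (Parys et al., 2026), is the closest work. We keep its sampler and change only the envelope. Chan et al. (2026) introduce general $f$-ensembles and guide their approximate sampler by $f(x(u))$. Cortes et al. (2026) sample gated combinations by rejection from a uniform mixture, which corresponds to never leaving the root anchor.

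The inequality behind our prices is standard in abstract convexity (Rubinov, 2000). Passing bounds from parents to children recalls the repair of inconsistent search heuristics (Mérő, 1984). Refining proposals region by region is the basis of OS\* and A\* sampling (Dymetman et al., 2012; Maddison et al., 2014), which take the bounds as given.

Theorem A.4 uses the coupling from the MARS lower bound, in the spirit of Dechter & Pearl (1985). Hiding a step along a random direction, as in Theorem A.6, is an idea from the smoothing lower bound of Kornowski & Shamir (2022). Our argument needs neither a bound on the query radius nor translation invariance. Theorem A.7 combines known circuit lower bounds with proof-tree balancing (Ruzzo, 1980) and the passage from numerical to Boolean circuits (Jukna & Seiwert, 2020).

Two questions remain open here. We do not know whether the exponent in Theorem A.6 is optimal, and its constant makes it an asymptotic statement. We also do not know whether Theorem A.7(a) holds when weighted averages are allowed as gates.

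# Appendix

## A Proofs

**Lemma A.1 (Prices).** *If $f$ is admissible and $0\le z\le y$, then $f(z)\le\langle\mu(y),z\rangle$. Moreover, $\langle\mu(y),y\rangle\le Kf(y)$.*

*Proof.* The case $y=0$ is trivial. Otherwise let $t=\max_{k:y_k>0}z_k/y_k$, which is at most $1$. Then $z\le ty$, so
$$f(z)\le f(ty)\le tf(y)\le f(y)\sum_{k:y_k>0}\frac{z_k}{y_k}=\langle\mu(y),z\rangle.$$
At $z=y$ the sum is at most $K$. □

**Theorem A.2 (Soundness and tightness).** *For an admissible rule, $A$ is an envelope and $f(x(u))\le A(u)\le Kf(x(u))$ for all $u$.*

*More generally, let $x(u)=(E_1(u),\dots,E_K(u))$, where $E_k$ is an envelope for $\varphi_k$ with $E_k(\varepsilon)\le1$. Let each prefix have an admissible rule $f_u$, with $f_{ua}\le f_u$, and use $f_u$ to compute new prices at $u$. Then $A$ is an envelope for $w\mapsto f_w(\varphi_1(w),\dots,\varphi_K(w))$, and $f_u(x(u))\le A(u)\le Kf_u(x(u))$.*

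*Proof.* We prove the general form. We claim that
$$f_u(z)\le\langle\lambda^u,z\rangle\qquad\text{for all }0\le z\le x(u).$$
For new prices this is Lemma A.1. For inherited prices it follows from the claim at the parent, since $x(ua)\le x(u)$ and $f_{ua}\le f_u$.

Taking $z=x(u)$ gives the lower bound on $A$, and monotonicity of $f_w$ then gives condition (i). By construction $A(u)\le\langle\mu(x(u)),x(u)\rangle$, so Lemma A.1 gives the upper bound. Finally,
$$\sum_aA(ua)\le\sum_a\langle\lambda^u,x(ua)\rangle\le\langle\lambda^u,x(u)\rangle=A(u),$$
which is condition (ii). □

**Lemma A.3 (Expansions).** *Let $p_n(v)$ be the probability that MARS with envelope $E$ has expanded $v$ when it yields its $n$-th sample. Then*
$$p_n(v)\le\frac{nE(v)}Z\qquad\text{and}\qquad p_1(v)\ge\frac{E(v)}{E(v)+Z}.$$

*Proof.* Let $Q_i$ be the root mass before descent $i$, and let $T$ be the descent that yields sample $n$. The event $i\le T$ is determined before descent $i$. Summing the conditional probabilities from Section 2 gives
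$$n=Z\,\mathbb E\sum_{i\le T}\frac1{Q_i},\qquad p_n(v)\le E(v)\,\mathbb E\sum_{i\le T}\frac1{Q_i}.$$
This proves the first bound.

For the second, let $T'$ be the first descent that expands $v$ or yields a sample, and put $S=\mathbb E\sum_{i\le T'}1/Q_i$. Descent $T'$ expands $v$ with probability $p_1(v)=E(v)S$ and yields a sample with probability $ZS$. At least one of these happens, so $(E(v)+Z)S\ge1$. □

**Theorem A.4 (Comparison with any exact sampler).** *Let $f$ be admissible. Let $B$ be a sampler that returns $n$ independent exact samples for every tuple of models with $Z>0$. On every instance whose target is not a point mass, and for every $v\in\Sigma^{<L}$, MARS with the anchored envelope satisfies*
$$p_n(v)\le(K+1)\Pr[B\text{ visits }v].$$

Prefixes of length $L$ need no query, because $\mathsf{eos}$ is forced there.

*Proof.* Put $t=f(x(v))/Z$. Theorem A.2 and Lemma A.3 give $p_n(v)\le\min(1,Knt)$, so we may assume $t>0$. We change the next-token distributions at $v$, and nowhere else, in two ways.

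In the first instance, every model emits $\mathsf{eos}$ at $v$. The sequence $v\,\mathsf{eos}$ has weight $f(x(v))$, and the other sequences have total weight at most $Z$. Hence $v\,\mathsf{eos}$ appears among the $n$ samples with probability at least
$$1-(1+t)^{-n}\ge\frac{nt}{1+nt}.$$

For the second instance, choose $w\ne v\,\mathsf{eos}$ with $\varphi(w)>0$. Every model emits the same token $a\in\Sigma$ at $v$. If $w$ extends $v$, we take $a$ to be its next token. The weight of $w$ does not decrease, so the target is well defined. The sequence $v\,\mathsf{eos}$ has weight zero and never appears.

Run $B$ with the same random bits on all three instances. If the original run does not visit $v$, the three runs coincide. Therefore $\Pr[B\text{ visits }v]\ge nt/(1+nt)$. It remains to note that $\min(1,Ks)\le(K+1)s/(1+s)$ for all $s\ge0$, by considering $s\le1/K$ and $s>1/K$ separately. □

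Call a construction *length-free* if it gives an envelope for all models and all $L$, and its value at an incomplete prefix $u$ depends only on $u$ and the next-token distributions at proper prefixes of $u$. For any rule, define
$$\hat f(y)=\sup\{f(z)/t:\ 0<t\le1,\ 0\le z\le ty\}.$$

**Proposition A.5 (Arbitrary rules).** *A rule has a length-free construction if and only if $\sup_{x\ne0}f(x)/\max_kx_k<\infty$. In that case $\hat f$ is admissible and its anchored envelope $A$ is an envelope for $f$. Every length-free construction $E$ satisfies $A(u)\le2KE(u)$ at incomplete prefixes.*

*Proof.* Suppose $z\le tx(u)$. For large $L$, the models can be continued from $u$ so that $\lfloor1/t\rfloor$ different sequences have vector $z$. This does not change $E(u)$. Conditions (i) and (ii) give $E(u)\ge\lfloor1/t\rfloor f(z)\ge f(z)/(2t)$, and hence
$$E(u)\ge\hat f(x(u))/2.$$
At the root, this shows that $\hat f(\mathbf 1)=\sup_{x\ne0}f(x)/\max_kx_k$ is finite.

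Conversely, suppose $\hat f(\mathbf 1)$ is finite. By its definition, $\hat f$ is monotone, dominates $f$, and satisfies $\hat f(sy)\le s\hat f(y)$ for $s\in[0,1]$. Theorem A.2 gives a length-free envelope with $A(u)\le K\hat f(x(u))\le2KE(u)$. □

### A.1 Envelopes without memory

A *memoryless scheme with $q$ evaluations* is a deterministic algorithm that, given $x$, evaluates $f$ at no more than $q$ adaptively chosen points and returns a number $g^f(x)$. For every admissible $f$, the function $g^f$ must satisfy (1). All other computation is free.

**Theorem A.6 (Lower bound without memory).** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $q\ge1$, and*
$$N=\left\lfloor\exp\left(c\sqrt{K/\ln(qK)}\right)\right\rfloor.$$
*For every memoryless scheme with $q$ evaluations, there are an admissible rule $f$ and a point $x$ with $g^f(x)\ge Nf(x)>0$. For this rule there is an instance on which the first sample takes at least $N/2$ expected expansions with $g^f$, and at most $K+1$ with the anchored envelope.*

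*Proof.* We may assume that $K$ is even. For odd $K$, let the rule ignore its last argument, let the last model copy the previous one, and adjust $c$. If $N=1$, take the geometric mean and any positive $x$, and go to Step 5. Otherwise set
$$n=\left\lfloor\sqrt{\frac K{1024\ln(12qK)}}\right\rfloor,\qquad\alpha=\frac1n,\qquad\kappa=\frac1{26},\qquad\delta=\frac\kappa4,\qquad R=\frac\delta\alpha.$$
For small enough $c$, the assumption $N\ge2$ implies $n\ge2$ and $\ln N<n\delta^2/4$.

We work in logarithmic coordinates. For $z\in\mathbb R^K$, write $\bar z$ for the average of its coordinates and $z^\circ=z-\bar z\mathbf 1$. Suppose $F:\mathbb R^K\to\mathbb R$ is monotone and $F(z+t\mathbf 1)=F(z)+t$. Then $F$ defines an admissible rule, equal to $e^{F(\ln x)}$ when all coordinates of $x$ are positive and to $0$ otherwise.

Assume for a contradiction that $g^f\le Nf$ on $(0,1/N]^K$ for every rule of this form.

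*Step 1: bumps.* For $y\in\mathbb R^K$ and $h\in[0,1]$, let
$$\rho_y(z)=\frac1K\sum_k\cos\frac{(z-y)^\circ_k}R,\qquad F_{y,h}(z)=\bar z+\kappa Rh\left(\rho_y(z)-\tfrac12\right)_+.$$
Raising one coordinate of $z$ by $t$ raises $\bar z$ by $t/K$ and changes $z^\circ$ by at most $2t$ in $\ell_1$ norm. It therefore changes $\rho_y$ by at most $2t/(KR)$. So $F_{y,h}$ is monotone and defines an admissible rule $f_{y,h}$.

For $e^y\le\mathbf 1/N$, define the slack at the center of the bump:
$$D_h(y)=\ln g^{f_{y,h}}(e^y)-\bar y-\kappa Rh/2.$$
Since $F_{y,h}(y)=\bar y+\kappa Rh/2$, our assumption gives $0\le D_h(y)\le\ln N$.

*Step 2: one rule that imitates three bumps.* Fix $y$, a height $h\le1-\alpha$, and a vector $\sigma\in\{-1,1\}^K$ with $\sigma_{2k}=-\sigma_{2k-1}$. Set
$$y_0=y,\qquad y_{\pm1}=y\pm\delta\sigma-\ln(2\cosh\delta)\mathbf 1,\qquad h_{-1}=h_0=h,\qquad h_1=h+\alpha.$$
Then $e^{y_0}=e^{y_1}+e^{y_{-1}}$. Define a point of the complex unit disc by
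$$\zeta(z)=\frac1K\sum_k\exp\left(\mathrm i\,\sigma_k(z-y)^\circ_k/R\right).$$
For $j\in\{-1,0,1\}$ we have $(z-y)^\circ=(z-y_j)^\circ+j\delta\sigma$, so
$$e^{-\mathrm ij\alpha}\zeta(z)=\rho_{y_j}(z)+\frac{\mathrm i}K\sum_k\sigma_k\sin\frac{(z-y_j)^\circ_k}R.\tag{2}$$

Consider the strips and functions
$$S_j=\left\{\xi:|\xi|\le1,\ |\operatorname{Im}(e^{-\mathrm ij\alpha}\xi)|\le\frac\alpha{16}\right\},\qquad H_j(\xi)=h_j\left(\operatorname{Re}(e^{-\mathrm ij\alpha}\xi)-\tfrac12\right)_+.$$
We claim that
$$|H_j(\xi)-H_l(\xi')|\le13|\xi-\xi'|\qquad\text{for }\xi\in S_j,\ \xi'\in S_l.\tag{3}$$
Each $H_j$ is $1$-Lipschitz, which settles the case $j=l$. If both points have modulus at most $1/2$, both values are zero.

In the remaining case $j\ne l$, and by symmetry $|\xi|>1/2$. Write $e^{-\mathrm ij\alpha}\xi=a+\mathrm ib$. Since $\alpha\le1/2$, we have $|a|\ge15/32$ and $|\sin((j-l)\alpha)|\ge0.9\alpha$. Hence
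$$|\xi-\xi'|\ge|\operatorname{Im}(e^{-\mathrm il\alpha}\xi)|-\frac\alpha{16}\ge\frac{15}{32}\cdot0.9\alpha-\frac\alpha8\ge\frac\alpha4.$$
On the unit disc, $|H_j-H_l|\le\alpha/2+2\alpha\le3\alpha$. The left side of (3) is thus at most $3\alpha+|\xi-\xi'|\le13|\xi-\xi'|$, proving the claim.

By (3), the $H_j$ define a single $13$-Lipschitz function on the union of the strips. A real Lipschitz function extends to the whole plane with the same constant (McShane, 1934). Call the extension $H$, and put
$$F(z)=\bar z+\kappa R\,H(\zeta(z)).$$
Raising one coordinate by $t$ changes $\zeta$ by at most $2t/(KR)$, and hence changes the second term by at most $26\kappa t/K=t/K$. So $F$ is monotone and defines an admissible rule $f$. By (2),
$$F(z)=F_{y_j,h_j}(z)\qquad\text{whenever }\zeta(z)\in S_j.\tag{4}$$

*Step 3: the scheme does not notice.* Choose the signs $\sigma_{2k-1}$ independently and uniformly. Independently, choose $m_0,\dots,m_K$ uniformly from $\{1,\dots,M\}$, and let coordinate $k$ of $y$ be
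$$-\ln N-m_0\ln(2\cosh\delta)-\delta m_k.$$
Passing from $y$ to $y_j$ shifts each $m_k$ by at most one. Hence $(\sigma,y_j)$ is within total variation $(K+1)/M$ of the independent pair $(\sigma,y)$. Below, $o(1)$ refers to $M\to\infty$ with everything else fixed.

Run the scheme on the rule $f_{y_j,h_j}$ at the point $e^{y_j}$. Its queries depend only on $y_j$ and $h_j$. Queries with a zero coordinate return $0$ under all our rules. For any other query $e^z$, suppose first that $\sigma$ is independent of $y_j$. Given $y_j$, the imaginary part in (2) is then a sum of $K/2$ independent centered terms, each bounded by $2/K$. By Hoeffding's inequality, its absolute value exceeds $\alpha/16$ with probability at most $2e^{-K\alpha^2/1024}$.

A union bound now shows that, in all three runs, every such query of run $j$ has $\zeta(z)\in S_j$, except with probability at most $\eta+o(1)$. Here
$$\eta=6q\,e^{-K\alpha^2/1024}\le\frac1{2K}.$$
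On this event, (4) and induction over the queries give $g^f(e^{y_j})=g^{f_{y_j,h_j}}(e^{y_j})$ for all three $j$.

*Step 4: slack accumulates.* Condition (1) and the AM–GM inequality give
$$2\ln g^f(e^{y_0})\ge2\ln2+\ln g^f(e^{y_1})+\ln g^f(e^{y_{-1}}).$$
On the event of Step 3, we substitute the definition of $D$. Using $R\alpha=\delta$, $\kappa=4\delta$ and $2\ln\cosh\delta\le\delta^2$, we obtain
$$D_{h+\alpha}(y_1)+D_h(y_{-1})-2D_h(y_0)\le2\ln\cosh\delta-\frac{\kappa\delta}2\le-\delta^2.$$
Outside this event, the left side is at most $2\ln N$. With $d(h)=\mathbb E\,D_h(y)$, taking expectations gives
$$d(h+\alpha)-d(h)\le-(1-\eta)\delta^2+2\eta\ln N+o(1).$$
Sum over $h=0,\alpha,\dots,1-\alpha$, use $d(1)-d(0)\ge-\ln N$, and let $M\to\infty$. This yields
$$(1+2n\eta)\ln N\ge n(1-\eta)\delta^2.$$
Since $n\eta\le1/2$, we get $\ln N\ge n\delta^2/4$, a contradiction. So some rule of the stated form and some $x\in(0,1/N]^K$ satisfy $g^f(x)\ge Nf(x)>0$.

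*Step 5: the instance.* Let $L=2$. Model $k$ gives probability $x_k$ to each of $N$ shared first tokens and its remaining probability to a private token. Every model then stops. Sequences that start with a private token have weight zero, so $Z=Nf(x)$.

Under $g^f$, each shared token has bound at least $Z$. By Lemma A.3, it is expanded with probability at least $1/2$. Under $A$, private tokens have bound zero, and each shared token is expanded with probability at most $K/N$. Counting the root gives at most $K+1$ expected expansions. □

### A.2 Circuits in the algebra

We use three published results.

- For some $\beta>0$ and infinitely many $K$, a Boolean function of $K$ variables has polynomial-size monotone circuits but requires monotone depth $\Omega(K^\beta)$ (Raz & McKenzie, 1999).
- Monotone depth equals the deterministic communication complexity of the following game (Karchmer & Wigderson, 1990). Alice has an accepted input $a$, Bob has a rejected input $b$, and they must find $k$ with $a_k=1$ and $b_k=0$.
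- Some polynomial-time monotone Boolean function requires monotone circuits of size $2^{K^{\Omega(1)}}$ (Tardos, 1988).

**Theorem A.7 (Lower bounds for rewriting).** *There is $\beta>0$ such that each of the following holds for infinitely many $K$.*

*(a) Some rule $f$ has a polynomial-size circuit of binary minima and maxima with the following property. If any circuit of $s$ such gates computes $f$ and has a $C$-tight modular envelope, then $\log(s+K)\log(2C)\ge K^\beta$.*

*(b) Some polynomial-time admissible rule $f$ has the following property. Any circuit of generalized means, weighted products and positive linear combinations that computes a function $g$ with $f\le g\le Cf$, for any finite $C$, has at least $2^{K^\beta}$ wires.*

*Proof.* (a) Obtain $f$ from the Raz–McKenzie circuit by reading AND as minimum and OR as maximum. Take any circuit of $s$ gates for $f$, and let $g$ result from replacing its maxima by sums. The coefficients in a cover envelope are at least one, so $g$ is at most the modular envelope. Thus $g\le Cf$.

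A *parse tree* starts at the output and follows both inputs of each maximum and one input of each minimum, duplicating shared gates. By induction, $g(x)$ is the least sum of leaf values over all parse trees.

Bob picks $0<t<1/C$ and sets $x_k=1$ where $b_k=1$ and $x_k=t$ elsewhere. Then $f(x)=t$, so some parse tree has leaf sum at most $Ct<1$. This tree has at most $C$ leaves, and every leaf is a variable with $b_k=0$.

On Alice's input, every internal node of the tree with value $1$ has a child with value $1$. Bob maintains a current root of value $1$, initially the output, and deletes subtrees whose roots have value $0$. A leaf of value $1$ therefore always survives below the current root.

While $r\ge2$ leaves survive there, Bob finds a node with between $r/3$ and $2r/3$ of them, by descending into the heavier child. He names its gate, and Alice replies with its value. If the value is $1$, that node becomes the root. Otherwise Bob deletes its subtree. After $O(\log 2C)$ rounds one leaf remains, and naming it solves the game. The protocol uses $O(\log(s+K)\log(2C))$ bits. The claim follows after decreasing $\beta$.

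(b) Let $\psi$ be the function of Tardos, and set
$$f(x)=\max_{S:\,\psi(\mathbf 1_S)=1}\ \min_{k\in S}x_k.$$
This rule is monotone and homogeneous, and it equals $\psi$ on Boolean inputs. It is computed by evaluating $\psi$ on the $K$ sets $\{k:x_k\ge x_l\}$.

Products and means of order at most zero are positive exactly when all their inputs are. The remaining gates are positive exactly when some input is. Replacing the gates by AND and OR accordingly gives a monotone circuit that decides whether $g>0$. Since $f\le g\le Cf$, this circuit computes $\psi$. □

### A.3 The factor $K$

**Theorem A.8 (Lower bound for black-box samplers).** *Let $f_0$ be the $\lceil K/2\rceil$-th largest coordinate. For $q\ge1$, put $b=\lceil\log_2(4qK)\rceil$ and $m=\lfloor K/b\rfloor$. There is an instance for $f_0$ on which an exact sampler designed for $f_0$ visits at most $3$ prefixes in expectation. On this instance, every sampler that is exact for all black-box admissible rules, and evaluates the rule at most $q$ times in expectation, visits at least $m/4$ prefixes in expectation.*

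*Proof.* Assume $m\ge1$, as otherwise the lower bound is trivial. Let $L=2$ and $\Sigma=\{1,\dots,m\}$. Every model emits a uniform token and stops, so $Z=1$. The function $\frac2K\sum_kx_k$ is an envelope for $f_0$. By Lemma A.3, MARS with it expands at most $3$ prefixes in expectation.

Choose a uniform token $a$ and uniformly random disjoint sets $B_1,\dots,B_m$ of $b$ models each. Define the admissible rule
$$f_1(x)=\max\left(f_0(x),\ \max_i\min_{k\in B_i}x_k\right).$$
Change the models at the prefix $a$ only, so that those in $B_i$ emit token $i$. Under $f_1$, the two-token sequences now have total weight at least $1$, and the others have total weight at most $1$. The new target is therefore at total variation distance at least $1/2$ from the original.

For a fixed $x$, fewer than $K/2$ coordinates exceed $f_0(x)$. The two rules differ at $x$ only if these coordinates contain some $B_i$, which has probability at most $m2^{-b}$.

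Run the sampler on both problems with the same random bits, and let $V$ be its expected number of visits on the original. The runs coincide unless the original run visits $a$ or evaluates the rule where $f_0\ne f_1$. Hence
$$\frac12\le\frac Vm+qm2^{-b}\le\frac Vm+\frac14,$$
and $V\ge m/4$. □
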